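# Exhaustive Search Is Optimal for Finding Visible Pairs in Causal Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal additive model with hidden variables, a pair of observed variables is visible when no unobserved backdoor or causal path joins it. The CAM-UV-X algorithm finds all visible pairs by trying every pair of regression sets, at a cost of about $4^p$ for $p$ observed variables. We show that this cost cannot be avoided. Given oracles for residual independence and conditional independence, the optimal worst-case number of tests for a deterministic algorithm is exactly $3\binom p2 4^{p-2}$, the number made by the visibility check of CAM-UV-X. The bound needs only two hidden variables, and it holds up to a factor $1-o(1)$ on models where least-squares regression implements the oracle exactly. Under the randomized Strong Exponential Time Hypothesis, no algorithm decides from samples whether one given pair is visible in time $O(c^p)$ with $c<4$, even on models where exhaustive search needs only polynomially many samples.

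## 1 INTRODUCTION

Causal additive models (CAMs; Bühlmann et al., 2014) allow causal directions to be read from independence between regression residuals. When some variables are hidden, the difficulty lies in choosing the regressors. Omitting a parent leaves its effect in the residual, and including a confounded non-parent adds a new effect.

Maeda and Shimizu (2021) showed that the relationship between two variables can be recovered when no unobserved backdoor path (UBP) or unobserved causal path (UCP) joins them. Their algorithm, CAM-UV, runs in time $O(p2^pn^2)$ on $n$ samples of $p$ variables.

Pham, Maeda and Shimizu (2026) call such pairs *visible*. They found that CAM-UV can miss visible pairs next to a *bow*, that is, an edge whose endpoints share a hidden parent. Their algorithm, CAM-UV-X, restores completeness by searching over both regression sets at once, in time $O(p^34^pn^2)$. They suggest that a finer description of the regression sets may give faster algorithms.

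We show that, in the worst case, the step from $2^p$ to $4^p$ is the price of completeness. Our contributions are the following.

- **The exact number of tests.** The procedure `checkVisible` of CAM-UV-X makes up to $3\binom p24^{p-2}$ tests. For each of them we construct a model in which it is the only residual or conditional independence test that reports independence, so none can be dropped (Theorem 1). We also find the exact optimum when each variable has at most $d$ observed parents. For fixed $d$ it is $\Theta(p^{2d+2})$.
- **Least-squares regression.** The bound holds up to a factor $1-o(1)$ on models that satisfy all three assumptions of Pham et al., with polynomial regression functions and population-level tests (Theorem 2).
- **Arbitrary algorithms.** We encode a formula on about $2p$ Boolean variables in a distribution of $p$ observed variables. Under the randomized Strong Exponential Time Hypothesis, the base 4 is then optimal however the samples are used (Theorem 3).

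We know of no earlier lower bound for finding visible pairs. Section 2 sets up the model, Section 3 counts tests, Section 4 treats running time, and Section 5 concludes. Appendix A discusses related work, and Appendix B contains all proofs.

## 2 PRELIMINARIES

### 2.1 The causal model

Let $G$ be a DAG on $V=X\cup U$, where $X=\{x_1,\dots,x_p\}$ is observed, $U$ is hidden and $p\ge3$. A *polynomial CAM* is a model

$$v=\sum_{w\in \mathrm{pa}(v)}f_{vw}(w)+n_v\qquad(v\in V),\tag{1}$$

where each mechanism $f_{vw}$ is a polynomial of degree at least two, and the noises $n_v$ are independent with all moments finite. We abbreviate $f_{x_iw}$ to $f_{iw}$ and $n_{x_i}$ to $n_i$. The set $\mathrm{An}(W)$ consists of $W$ and all its ancestors.

The variables are polynomials in the noises, and conversely. The *source set* $\mathrm{src}(r)$ of a polynomial $r$ is the set of $v$ with $\partial r/\partial n_v\not\equiv0$. Polynomials with disjoint source sets are independent.

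**Definition 2.1 (regular model).** A polynomial CAM is *regular* if:

- **(R1)** the mechanisms on the edges leaving any one vertex have distinct degrees;
- **(R2)** every conditional independence on $V$ is entailed by d-separation in $G$;
- **(R3)** any two polynomials whose source sets intersect are dependent.

Condition (R2) is Assumption 1 of Pham et al. Condition (R3) implies their Assumption 2, residual faithfulness, for all polynomial regression functions. Condition (R1) prevents a cause from cancelling in a linear combination of its children. These restrictions only strengthen a lower bound. The following technical lemma supplies regular models.

**Lemma 1 (regular noise).** *Suppose that a polynomial CAM satisfies (R1) and that its noise densities are finite Gaussian mixtures. For any $L$ and any $\delta>0$, the model can be made regular by changing each noise density by at most $\delta$ in total variation, while preserving its moments up to order $L$.*

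### 2.2 Visible pairs and residual queries

Define the *error* of $x_i$ and the set of noises that can enter it by

$$e_i=x_i-\sum_{w\in \mathrm{pa}(x_i)\cap X}f_{iw}(w),\qquad S_i=\{x_i\}\cup \mathrm{An}(\mathrm{pa}(x_i)\cap U).$$

The pair $(x_i,x_j)$ is *visible* if $S_i\cap S_j=\emptyset$. This restates the definition of Pham et al. Indeed, $x_i\in S_j$ says that there is a UCP from $x_i$ to $x_j$. If there is no UCP in either direction, a UBP exists exactly when a hidden parent of $x_i$ and a hidden parent of $x_j$ coincide or have a common ancestor. The *label* of a pair is one of: invisible, visible non-edge, or visible edge with its direction.

**Definition 2.2 (query).** A *query* is a tuple $(i,M;j,N)$ with $i\ne j$, $M\subseteq X\setminus\{x_i\}$ and $N\subseteq X\setminus\{x_j\}$. It is identified with $(j,N;i,M)$. It is *accepted* if

$$x_i-\sum_{w\in M}g_w(w)\ \perp\!\!\!\perp\ x_j-\sum_{w\in N}g'_w(w)\tag{2}$$

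for some nonlinear polynomials $g_w,g'_w$.

This is the oracle in Assumption 3 of Pham et al., whose regression terms are also nonlinear. Remark 2 treats the case where zero terms are allowed. A marginal independence test is the same as the query $(i,\emptyset;j,\emptyset)$, and we count it as such.

In practice the regression functions are fitted. Fix a degree $D\ge 3$. The *least-squares residual* of $x_i$ on $M$ is $x_i$ minus its $L^2$ projection on the span of $1$ and the powers $w^a$, for $w\in M$ and $1\le a\le D$.

**Definition 2.3 (LS-exact model).** A model is *LS-exact* if, for every query, the two least-squares residuals are independent exactly when the query is accepted.

This is the population form of Assumption 3 of Pham et al.

## 3 LOWER BOUNDS ON THE NUMBER OF TESTS

### 3.1 Graphs that accept a single query

Write $Y=X\setminus\{x_1,x_2\}=\{y_1,\dots,y_m\}$, where $m=p-2$.

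**Definition 3.1 ($q$-graph).** Let $q=(1,M;2,N)$ with $x_1\notin N$. A DAG is a *$q$-graph* if:

- the edges leaving observed variables are exactly $w\to x_1$ for $w\in M$ and $w\to x_2$ for $w\in N$;
- there are hidden roots $u_1$ and $u_2$ whose sets of children are $\{x_1\}\cup Y$ and $\{x_2\}\cup Y$, respectively;
- the pair $(x_1,x_2)$ is visible.

Further hidden variables are allowed. When there are none, the third condition is automatic.

**Lemma 2 (single query).** *Consider a regular model on a $q$-graph.*

1. *Suppose that two residuals as in Eq. (2) are independent, where the regression sets and the polynomial terms are arbitrary. Then, in some order, they are residuals of $x_1$ and $x_2$, and all differences $g_w-f_{1w}$ and $g'_w-f_{2w}$ for observed $w$ are constant. Here absent terms are read as zero.*
2. *The only accepted query is $q$.*
3. *No conditional independence holds on $X$, except possibly $x_1\perp\!\!\!\perp x_2$.*

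**Example 1.** Let $q=(1,\{y_1\};2,\{y_2\})$ and

$$y_1=u_1^2+u_2^2+n_{y_1},\qquad y_2=u_1^3+u_2^3+n_{y_2},$$
$$x_1=y_1^2+u_1^4+n_1,\qquad x_2=y_2^2+u_2^4+n_2.$$

Both observed edges are bows. The errors $u_1^4+n_1$ and $u_2^4+n_2$ are independent. Dropping $y_1$ from the regression of $x_1$ brings $u_2$ into the residual, and so does adding $y_2$. Choosing one of the two sets correctly therefore produces no signal until the other is also correct.

### 3.2 The exact number of tests

Let $\mathcal L_d$ be the set of queries $(i,M;j,N)$ with $|M|,|N|\le d$ in which $x_j\in M$ and $x_i\in N$ do not both hold. With $B_d=\sum_{l=0}^d\binom{p-2}{l}$,

$$|\mathcal L_d|=\binom p2\left(B_d^2+2B_{d-1}B_d\right),\qquad |\mathcal L_{p-1}|=3\binom p24^{p-2}.$$

The set $\mathcal L_{p-1}$ is precisely the list of tests that `checkVisible` makes when all pairs are invisible.

**Theorem 1.** *Let $1\le d\le p-1$. Consider regular models in which every observed variable has at most $d$ observed parents, and algorithms that adaptively make queries and conditional independence tests on $X$.*

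1. *The answers to the queries in $\mathcal L_d$ determine the label of every pair.*
2. *Every deterministic algorithm that decides whether a visible pair exists makes, on some model, all the queries in $\mathcal L_d$. A randomized algorithm with error probability at most $1/3$ makes at least $|\mathcal L_d|/3$ of them in expectation.*

*Part 2 holds even if there are at most two hidden variables.*

**Remark 1.** CAM-UV also tests one residual against a vector of residuals of several other variables. Such tests do not help. A positive answer would give independent residuals for two different pairs, which occurs in none of the hard models.

### 3.3 Least-squares regression

The models of Section 3.1 need not be LS-exact, because the parent in a bow is usually correlated with the error of its child. We now show that $u_1$ and $u_2$ can be tuned so that least squares is unbiased on the correct sets and biased on all larger sets. The conditions, for $(i,W)=(1,M)$ and $(i,W)=(2,N)$, are

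$$\mathrm{Cov}(e_i,w^a)=0\qquad(w\in W,\ 1\le a\le D),\tag{3}$$

$$\mathrm{Cov}(e_i,w)\ne0\qquad(w\in X\setminus(W\cup\{x_i\})).\tag{4}$$

Call $q=(1,M;2,N)$, with $x_1\notin N$, *crossing* if neither of $M\cap Y$ and $N$ contains the other. A *base model* for $q$ is a polynomial CAM satisfying (R1) in which:

- the edges leaving observed variables are those of a $q$-graph, and their mechanisms have degree at most $D$;
- the pair $(x_1,x_2)$ is visible;
- observed variables have nondegenerate Gaussian noise, and hidden variables have finitely supported noise.

**Lemma 3 (tuning).** *Let $q$ be crossing, and take a base model for $q$. On the $q$-graph obtained by adding $u_1$ and $u_2$, there is a regular LS-exact model. If $x_2\notin M$ and the base model satisfies Eq. (3), the two observed distributions can be made arbitrarily close in total variation.*

Almost all queries are crossing, which gives the next result.

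**Theorem 2.** *Suppose that an algorithm as in Theorem 1 decides whether a visible pair exists, and is required to be correct only on regular LS-exact models with at most two hidden variables. If it is deterministic, it makes at least*

$$3\binom p2\left(4^{p-2}-2\cdot3^{p-2}\right)=(1-o(1))\,|\mathcal L_{p-1}|$$

*queries on some such model. If it is randomized with error probability at most $1/3$, it makes at least a third of this number in expectation.*

## 4 A LOWER BOUND ON RUNNING TIME

An algorithm with access to the data could inspect fitted functions, p-values, scores or likelihoods. Counting tests says nothing about such algorithms. To cover them, we use the two regression sets as the two halves of a truth assignment.

### 4.1 Encoding a formula in a data table

Fix $k\ge3$, and let $D\ge10$ throughout this section. Let $\Phi$ be a $k$-CNF formula in the variables $\theta_1,\dots,\theta_m,\theta'_1,\dots,\theta'_m$. Assume that its $\ell$ clauses are distinct and that no clause repeats a variable. Sets $M,N\subseteq Y$ represent the assignment $\theta_t=\mathbf 1[y_t\in M]$, $\theta'_t=\mathbf 1[y_t\in N]$.

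Let $I_j$ be the set of $t$ such that $\theta_t$ occurs in clause $j$. For $t\in I_j$, let $c_{jt}\in\{0,1\}$ be the value of $\theta_t$ that satisfies the clause. For other $t$, put $c_{jt}=1$. Extend these to negative indices by

$$I_{-j}=I_j,\qquad c_{-j,t}=2-c_{jt}.$$

Define $I'_j$ and $c'_{jt}$ in the same way from the variables $\theta'_t$. Generate an integer vector as follows.

1. Draw $J$ and $J'$ independently and uniformly from $\{\pm1,\dots,\pm\ell\}$.
2. Draw independent uniform signs $\tau_1,\tau_2,\tau'_1,\tau'_2$, signs $s_t$ for $t\in I_J$, and signs $s'_t$ for $t\in I'_{J'}$. If $J=J'>0$, condition on the product of all these signs being $+1$. Set the remaining $s_t$ and $s'_t$ to zero.
3. With $\Lambda=4k+5$, output $y_t=3s_t+s'_t$ for $t\le m$, together with

$$x_1=\Lambda J+\tau_1+\tau_2+\sum_tc_{Jt}s_t,\qquad x_2=\Lambda J'+\tau'_1+\tau'_2+\sum_tc'_{J't}s'_t.$$

All probabilities are multiples of $1/R$, where $R=4\ell^22^{2k+4}$. The output is therefore a uniformly random row of an integer table $T_\Phi$ with $R$ rows. For fixed $k$, this table can be computed in time polynomial in $p$.

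**Lemma 4 (encoding).** *For a uniformly random row of $T_\Phi$ and any $M,N\subseteq Y$, let*

$$\rho_1(M)=x_1-\sum_{y_t\in M}s_t,\qquad \rho_2(N)=x_2-\sum_{y_t\in N}s'_t.$$

1. *We have $\mathbb E[\rho_1(M)h(w)]=0$ for every function $h$ and every $w\in M\cup\{x_2\}$. The least-squares residuals of $x_1$ on $M$ and on $M\cup\{x_2\}$ both equal $\rho_1(M)$. The symmetric statements hold for $\rho_2(N)$.*
2. *The residuals $\rho_1(M)$ and $\rho_2(N)$ are independent if and only if $(M,N)$ satisfies $\Phi$.*

A true literal removes one sign from the residuals, and this hides the parity constraint of its clause. The negative indices balance the coefficients, so that least squares subtracts exactly $s_t$.

### 4.2 Deciding visibility from samples

We consider randomized algorithms that draw independent samples of $X$. Each sample costs at least one step and is given to $\mathrm{poly}(p)$ bits of precision.

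The *randomized Strong Exponential Time Hypothesis* (Impagliazzo and Paturi, 2001; Calabro et al., 2009) states that for every $\gamma<2$ there is a $k$ such that $k$-SAT on $\nu$ variables has no bounded-error randomized algorithm running in time $O(\gamma^\nu)$.

**Theorem 3.** *For every $k\ge3$ there is a family $\mathcal F_k$ of regular LS-exact models with at most five hidden variables, in each of which $(x_1,x_2)$ is invisible or a visible non-edge, with the following properties.*

1. *The exhaustive search of `checkVisible`, with a polynomial-time implementation of the least-squares test, labels $(x_1,x_2)$ correctly with probability $1-o(1)$. It uses $\mathrm{poly}(p)$ samples and time $4^p\,\mathrm{poly}(p)$.*
2. *Suppose that some algorithm labels $(x_1,x_2)$ correctly with probability at least $2/3$ on every model in $\mathcal F_k$, in time $t(p)=O(4^p)$. Then $k$-SAT on $\nu$ variables has a bounded-error algorithm running in time $t(\lceil\nu/2\rceil+4)\,\mathrm{poly}(\nu)$.*

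*Hence, under the randomized Strong Exponential Time Hypothesis, for every $c<4$ there is a $k$ such that no algorithm labels the pair on $\mathcal F_k$ in time $O(c^p)$.*

Part 1 shows that the obstacle is computational, since polynomially many samples already determine the answer. By part 2, a polynomial-time algorithm for $\mathcal F_3$ would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark 2.** Suppose that zero terms are allowed in Eq. (2). By the proof of Theorem 1, the query $(i,X\setminus\{x_i\};j,X\setminus\{x_i,x_j\})$ is then accepted exactly when the pair is visible and $x_i$ is not a parent of $x_j$. So $p(p-1)$ such queries suffice. This only moves the search inside the oracle. Least squares rejects all these queries on the hard models of Theorem 2, and by Theorem 3 the $4^p$ time bound applies to answering a single one.

## 5 CONCLUSIONS

The visibility check of CAM-UV-X makes the optimal worst-case number of tests. Under the randomized Strong Exponential Time Hypothesis, the base of its running time is optimal among all algorithms. In particular, no characterization of the regression sets can give completeness at the $2^p$ cost of CAM-UV.

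These are worst-case results for polynomial regression functions. The LS-exact models have tuned hidden mechanisms of high degree. The models of Theorem 3 have very small noise on $Y$, and its sample guarantee concerns only the target pair. Faster algorithms may exist under further restrictions on the mechanisms or on the confounding.

## A RELATED WORKS

The closest query lower bounds concern conditional independence tests. Zhang et al. (2024) and Franquesa Monés et al. (2026) prove bounds of $2^{\Omega(s)}$, where $s$ is the size of the largest undirected clique of the essential graph. The latter also give an upper bound of $p^{O(s)}$. We use the same adversary principle: a test that is never made leaves two models indistinguishable. Their bounds do not cover residual tests, which can separate Markov equivalent graphs. With hidden variables, Claassen et al. (2013) show that polynomially many conditional independence tests suffice to learn the equivalence class when its degree is bounded.

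Chickering et al. (2004) prove that large-sample score-based learning of Bayesian networks is NP-hard. Gu et al. (2025) prove that deciding whether an invariant regression set exists across environments is NP-hard, and their reduction also represents assignments by regression sets. Theorem 3 concerns a single observational distribution and determines the base of the exponential. Its parity constraint is the standard device of XOR secret sharing.

The faithfulness part of Lemma 1 follows the perturbation approach of Meek (1995) and Boeken et al. (2024). It uses the closedness of conditional independence in total variation (Lauritzen, 2024). We prove the version needed here because the mechanisms and finitely many moments must stay fixed.

## B PROOFS

### B.1 Source sets of residuals

**Lemma 5 (no cancellation).** *In a polynomial CAM, let $r=\sum_{w\in W}h_w(w)+\sum_zc_zn_z+\mathrm{const}$, where each $h_w$ has degree at least two. Then $\mathrm{src}(r)=\mathrm{An}(W)\cup\{z:c_z\ne0\}$.*

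*Proof.* Fix $v$, and write $\Gamma_{wv}=\partial w/\partial n_v$ as a polynomial in the coordinates $V$. We have $\Gamma_{vv}=1$ and

$$\Gamma_{wv}=\sum_{z\in\mathrm{pa}(w)}f'_{wz}(z)\Gamma_{zv}\qquad(w\ne v).\tag{5}$$

So $\Gamma_{wv}$ involves only coordinates preceding $w$ in a topological order, and it vanishes unless $v\in\mathrm{An}(w)$.

Consider any sum $\sum_wh'_w(w)\Gamma_{wv}$ with all $\deg h_w\ge2$ and some $\Gamma_{wv}\ne0$. Let $w$ be the last index in the sum with $\Gamma_{wv}\ne0$. The derivative of the sum in the coordinate $w$ is $h''_w(w)\Gamma_{wv}\ne0$, so the sum is nonconstant.

Applying this to Eq. (5) shows by induction that $\Gamma_{wv}\ne0$ whenever $v\in\mathrm{An}(w)$. Applying it to $r$ shows that $\partial r/\partial n_v$ is nonconstant for $v\in\mathrm{An}(W)$. For other $v$, this derivative equals $c_v$. ∎

Now let $r=x_i-\sum_{w\in M}g_w(w)$, where $x_i\notin M$ and the $g_w$ are arbitrary polynomials. Put $h^0_{x_i}(t)=t$, put $h^0_w=-g_w$ for $w\in M$, and put $h^0_w=0$ otherwise. In reverse topological order, define

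$$h_w=h_w^0+\sum_{z:\,w\to z}c_zf_{zw}.\tag{6}$$

If $h_w$ is affine, let $c_w$ be its slope. Otherwise set $c_w=0$ and place $w$ in $W$. Substituting Eq. (1) into each affine term, in this order, puts $r$ in the form of Lemma 5. Call $w$ *active* if $h_w$ is nonconstant.

**Lemma 6 (active vertices).** *Assume (R1). Then $x_i$ is active, and every active $z$ satisfies $\{z\}\cup\mathrm{An}(\mathrm{pa}(z)\setminus M)\subseteq\mathrm{src}(r)$.*

*Proof.* By (R1), the sum in Eq. (6) has degree at least two unless all its coefficients $c_z$ vanish. Hence $h_{x_i}$ is the identity or is nonlinear, and $x_i$ is active.

Let $z$ be active. If $z\in W$, Lemma 5 gives the claim. Otherwise $c_z\ne0$. For a parent $w\notin M$ of $z$, the polynomial $h^0_w$ is affine and the sum in Eq. (6) is nonlinear. So $w\in W$, and Lemma 5 again gives the claim. ∎

### B.2 Proof of Lemma 1

Fix vertices $a,b$ that are d-connected given a set $C$.

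**Step 1: some noise densities make $a$ and $b$ dependent given $C$.** Let $G'$ be $G$ with the edges leaving $C$ deleted, and put $A_w=\mathrm{An}_{G'}(w)\setminus C$. Cut a d-connecting path at its colliders, and follow each collider along a shortest directed path into $C$. This gives a sequence

$$a=w_0,\ w_1,\dots,w_r,\ w_{r+1}=b$$

with $w_1,\dots,w_r\in C$ and $A_{w_l}\cap A_{w_{l+1}}\ne\emptyset$. Take a shortest such sequence, so that nonconsecutive sets $A_{w_l}$ are disjoint. Pick $v_l\in A_{w_l}\cap A_{w_{l+1}}$.

By the proof of Lemma 5, applied to $G'$, there is a point $z^*\in\mathbb R^V$ at which the polynomials $\Gamma_{wv}$ of $G'$ are nonzero for all $w$ and all $v\in A_w$. Consider the linear model on $G$ with coefficients $f'_{vw}(z^*_w)$ and independent centered Gaussian noises $\xi_v$. Let $\tilde w$ denote the variables of the same linear model on $G'$. Each difference $w-\tilde w$ is a linear function of the members of $C$ preceding $w$. Therefore

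$$\mathrm{Cov}(a,b\mid C)=\mathrm{Cov}(\tilde a,\tilde b\mid\tilde C).$$

Give variance one to the noises of $v_0,\dots,v_r,w_1,\dots,w_r$. Let the other variances tend to zero outside $C$ and to infinity inside $C$. In the limit, the other members of $\tilde C$ carry no information, and $(\tilde w_0,\dots,\tilde w_{r+1})$ has a tridiagonal covariance matrix $\Sigma$ with all $\Sigma_{l,l+1}\ne0$. The conditional covariance tends to

$$\pm\prod_{l=0}^r\Sigma_{l,l+1}\Big/\det(\Sigma_{ll'})_{1\le l,l'\le r}\ \ne\ 0.$$

Fix positive finite variances for which it is nonzero.

In the original model take $n_v=n_v^*+\epsilon\xi_v$, where $n^*$ is the noise vector corresponding to $z^*$. As $\epsilon\to0$, the density of $(V-z^*)/\epsilon$ converges pointwise to that of the linear model, and hence in $L^1$ by Scheffé's lemma. For a joint density $P$, conditional independence means that

$$\Delta(P)=P_{abC}P_C-P_{aC}P_{bC}$$

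vanishes almost everywhere, where subscripts denote marginals. This property passes to $L^1$ limits, also for signed $P$, because the marginals converge almost everywhere along a subsequence. So $a$ and $b$ are dependent given $C$ for small $\epsilon$.

**Step 2: condition (R2).** For a tuple $\pi=(\pi_v)$ of integrable functions with integral one, put

$$P^\pi(z)=\prod_v\pi_v\Big(z_v-\sum_{w\in\mathrm{pa}(v)}f_{vw}(z_w)\Big).$$

The change of variables has Jacobian one, so $\pi\mapsto P^\pi$ is multilinear and continuous in $L^1$. The set $O$ of tuples with $\Delta(P^\pi)\ne0$ is therefore open. By Step 1 it is nonempty.

Let $H$ be the space of bounded, compactly supported functions whose moments of orders $0,\dots,L$ vanish. A bounded function that annihilates $H$ agrees almost everywhere with a polynomial on each bounded interval, so it is constant. By the Hahn–Banach theorem, $H$ is dense among the $L^1$ functions with integral zero.

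For the current densities $\pi$, there is thus an $h\in H^V$ with $\pi+h\in O$. The function $\Delta(P^{\pi+th})$ is a polynomial in $t$ with measurable coefficients, and it is nonzero at $t=1$. Hence $\pi+th\in O$ for all but finitely many $t$. For small $t$, the functions $\pi_v+th_v$ are densities that are bounded away from zero on compact sets and have the required moments.

Repeat this for each of the finitely many d-connected triples, with steps small enough to stay in the earlier open sets. This gives (R2), since an independence between sets implies independence between their members.

**Step 3: condition (R3).** Let $\mathsf P_l$ be the Legendre polynomials. Add $\sum_{l>L}t_{v,l}\mathsf P_l\mathbf 1_{[-1,1]}$ to $\pi_v$, where $|t_{v,l}|\le\kappa2^{-l}$. For small $\kappa$, this preserves positivity, (R2), the distance bound and the moments up to order $L$.

For $l>L$, the moment $\mu_{v,l}=\mathbb E n_v^l$ is a nonconstant affine function of $t_{v,l}$ and does not depend on later coefficients. Choose the coefficients one at a time in order of increasing $l$, avoiding a countable set each time. In this way all $\mu_{v,l}$ with $l>L$ become algebraically independent over the field generated by the moments of order at most $L$.

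Suppose that $r$ and $r'$ are independent polynomials in the noises, with degrees $d_1,d_2\ge1$ in some $n_v$. Let $r_0,r'_0$ be their leading coefficients in $n_v$. For every $j\ge1$,

$$\mathbb E[(rr')^{2j}]=\mathbb E[r^{2j}]\,\mathbb E[(r')^{2j}].$$

The moment $\mu_{v,2j(d_1+d_2)}$ occurs only on the left, with coefficient $\mathbb E[(r_0r'_0)^{2j}]>0$. It therefore lies in the field generated by the lower moments of $n_v$, the moments of the other noises, and the real coefficients of $r$ and $r'$.

If there are $c$ such coefficients, adjoining them to the base field lowers any transcendence degree by at most $c$. So this can happen for at most $c$ moments of order above $L$. It happens for infinitely many, which is a contradiction. ∎

### B.3 Proof of Lemma 2

Let $r,r'$ be independent residuals. By (R3), their source sets are disjoint. Every observed variable is a child of $u_1$ or $u_2$, so by Lemma 6 each source set contains one of these two vertices. We may thus assume that $u_2\notin\mathrm{src}(r)$ and $u_1\notin\mathrm{src}(r')$.

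By Lemma 6, no child of $u_2$ is active for $r$. Hence $r$ is a residual of $x_1$, and $x_1$ is its only active observed variable. All children of observed variables are observed, so Eq. (6) gives $c_{x_1}=1$ and $h_w=f_{1w}-g_w$ for every other observed $w$. These $h_w$ are constant. The same argument applies to $r'$ and $x_2$, which proves part 1.

If all regression terms are nonlinear, part 1 forces the regression sets to be $M$ and $N$. Conversely, $q$ is accepted because $e_1\perp\!\!\!\perp e_2$. This proves part 2.

Every pair of observed variables other than $\{x_1,x_2\}$ has a common hidden parent. Given any subset of $Y$ that contains some $y_t$, the path $x_1\leftarrow u_1\to y_t\leftarrow u_2\to x_2$ is open. Part 3 now follows from (R2). ∎

### B.4 Proof of Theorem 1

**Upper bound.** Suppose that $(i,M;j,N)$ is accepted. By (R3) and Lemma 6, the sets

$$\{x_i\}\cup\mathrm{An}(\mathrm{pa}(x_i)\setminus M)\quad\text{and}\quad\{x_j\}\cup\mathrm{An}(\mathrm{pa}(x_j)\setminus N)$$

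are disjoint. So the pair is visible, an edge $x_j\to x_i$ requires $x_j\in M$, and an edge $x_i\to x_j$ requires $x_i\in N$.

Conversely, a visible pair has $e_i\perp\!\!\!\perp e_j$. The query formed by the two sets of observed parents is then accepted, and it lies in $\mathcal L_d$. The label can therefore be read from the queries in $\mathcal L_d$ on this pair:

- If none is accepted, the pair is invisible.
- If one with $x_j\notin M$ and $x_i\notin N$ is accepted, it is a visible non-edge.
- Otherwise it is a visible edge, and any accepted query gives the direction.

**Lower bound.** The *null graph* has one hidden root $u$ and only the edges $u\to x_i$, for all $i$. In a regular model on this graph, Lemma 6 puts $u$ in the source set of every residual. All residuals are therefore pairwise dependent, so every query is rejected and the model is LS-exact. No pair is visible, and by (R2) no conditional independence holds on $X$.

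Take $q\in\mathcal L_d$, and relabel so that $q=(1,M;2,N)$ with $x_1\notin N$. Lemma 1 gives regular models on the null graph and on the $q$-graph with two hidden variables. By Lemma 2, they give the same answer to every test except $q$, and only the second has a visible pair.

For fixed random bits, the runs of an algorithm on these two models coincide until it asks $q$. A correct deterministic algorithm must therefore ask $q$ on the null model. An algorithm with error probability at most $1/3$ must ask it with probability at least $1/3$. Summing over $q$ completes the proof. ∎

### B.5 Proof of Lemma 3

**Eqs. (3) and (4) suffice.** Consider a regular model on a $q$-graph that satisfies them, with observed mechanisms of degree at most $D$. By Eq. (3), the least-squares residuals for $q$ are the centered errors, which are independent.

Conversely, suppose that some query has independent least-squares residuals. By Lemma 2, it is $(1,M';2,N')$ with $M'\supseteq M$ and $N'\supseteq N$, and the residuals are the centered errors. A least-squares residual is uncorrelated with each regressor, so Eq. (4) gives $M'=M$ and $N'=N$. The model is thus LS-exact.

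Eqs. (3) and (4) involve finitely many noise moments. By Lemma 1, it is enough to achieve them in a model that satisfies (R1) and has Gaussian mixture noises.

**The enlarged model.** Fix $\eta,\epsilon>0$. Add independent $N(0,\epsilon^2)$ variables to the hidden noises of the base model. Let $u_1,u_2$ be standard Gaussian.

Choose distinct primes $\alpha_t>D$ such that those with $y_t\notin M$ exceed $D$ times those with $y_t\in M$. Choose primes $\beta_t$ in the same way for $N$. Add $\eta(u_1^{\alpha_t}+u_2^{\beta_t})$ to the equation of $y_t$. Add $F_i(u_i)$ to the equation of $x_i$ for $i=1,2$, with polynomials $F_i$ to be chosen.

Put $\bar x_1=\sum_{w\in M\cap Y}f_{1w}(w)$, and define two lists:

- $Z_2$ consists of the $w^a$ with $w\in N$ and $1\le a\le D$, the $w\in Y\setminus N$, and $\bar x_1$.
- $Z_1$ consists of the $w^a$ with $w\in M$ and $1\le a\le D$, and the $w\in X\setminus(M\cup\{x_1\})$.

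The members of $Z_2$ depend on neither $F_1$ nor $F_2$. The members of $Z_1$ do not depend on $F_1$.

The polynomials $\mathbb E[z\mid u_i]$, for $z\in Z_i$, have distinct positive degrees. For $i=1$, the power $y_t^a$ gives degree $a\alpha_t$, and these degrees are distinct because the primes exceed $D$. Since $N\not\subseteq M$, the degree of $x_2$ in $u_1$ is $a^*\alpha_{t^*}$ for some $a^*\ge2$ and some $y_{t^*}\notin M$. So $x_2^a$ gives degree $aa^*\alpha_{t^*}$. This number is composite and exceeds $D\alpha_t$ for every $y_t\in M$, so it differs from the other degrees. The case $i=2$ is the same, using $\bar x_1$ and $M\cap Y\not\subseteq N$. The leading coefficients do not depend on $\epsilon$, $F_1$ or $F_2$.

**Choosing $F_2$ and then $F_1$.** For $z\in Z_i$,

$$\mathrm{Cov}(e_i,z)=\mathrm{Cov}\big(e_i-F_i(u_i),z\big)+\mathrm{Cov}\big(F_i(u_i),\mathbb E[z\mid u_i]\big).\tag{7}$$

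The first term does not depend on $F_i$. Take $F_i$ in the span of the Hermite polynomials of the degrees just listed. The map from its coefficients to the second terms is triangular with nonzero diagonal, so these terms can be prescribed freely.

For the $z$ that occur in Eq. (3), make the second term cancel the first. For the other $z$, set it to $\epsilon$ or $2\epsilon$, so that the sum is nonzero. Then add to $F_i$ the product of $\epsilon$ and a Hermite polynomial of a fixed higher degree. This leaves Eq. (7) unchanged and ensures (R1).

It remains to ensure that $\mathrm{Cov}(e_2,x_1)\ne0$. If $x_2\notin M$, then $x_1=\bar x_1+e_1$ and $e_1\perp\!\!\!\perp e_2$, so this already holds. If $x_2\in M$, add a linear term $\lambda x_2$ to the mechanism from $x_2$ to $x_1$. This changes neither the errors nor the lists. By Eq. (3), it changes $\mathrm{Cov}(e_2,x_1)$ by $\lambda\,\mathrm{Var}(e_2)$, so a suitable $\lambda$ exists.

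**Closeness.** Assume that $x_2\notin M$ and that the base model satisfies Eq. (3). Given the hidden variables, $X$ is the image under a fixed bijection of a Gaussian vector shifted by the contributions of the hidden parents. If these contributions converge in probability, the law of $X$ therefore converges in total variation.

First take $\epsilon=0$ and $F_1=F_2=0$, and fix $\eta$ so small that the observed law is close to that of the base model. Eq. (3) still holds by the binomial theorem, because the term added to each $y_t$ is independent of the whole base model.

Now let $\epsilon\to0$. The covariances that must be cancelled in Eq. (7) tend to zero, and the triangular systems converge to invertible ones. Hence the coefficients of $F_2$, and then those of $F_1$, tend to zero. The hidden contributions converge, and so does the observed law. The final application of Lemma 1 changes it by an arbitrarily small amount. ∎

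### B.6 Proof of Theorem 2

For a crossing query $q$, take the base model

$$y_t=n_{y_t},\qquad x_2=\sum_{w\in N}w^2+n_2,\qquad x_1=\sum_{w\in M}w^3+n_1,$$

with standard Gaussian noises and no hidden variables. Lemma 3 gives a regular LS-exact model on the $q$-graph with two hidden variables. The null model is also LS-exact, so the argument of Section B.4 applies to every crossing query.

Among the $4^m$ ordered pairs of subsets of $Y$, at most $2\cdot3^m$ are nested. Each remaining pair gives three crossing queries for each of the $\binom p2$ pairs of variables. ∎

### B.7 Proof of Lemma 4

Given $(J,J')$, every proper subset of the drawn signs is independent and uniform. The parity constraint can therefore be ignored in any expression that omits at least one sign. We have

$$\rho_1(M)=\Lambda J+\tau_1+\tau_2+\sum_{t\in I_J}(c_{Jt}-\theta_t)s_t,\tag{8}$$

and similarly for $\rho_2(N)$.

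**Part 1.** The product of any one term of Eq. (8) with $h(y_t)$ or $h(x_2)$ omits $\tau_1$ or $\tau_2$. So we may compute without the constraint. The primed and unprimed variables are then independent, and $\mathbb E\rho_1(M)=0$. This gives $\mathbb E[\rho_1(M)h(x_2)]=0$.

The value $y_t$ determines $(s_t,s'_t)$. For $y_t\in M$,

$$\mathbb E[\rho_1(M)\mid J,y_t]=\Lambda J+(c_{Jt}-1)s_t.$$

Replacing $J$ by $-J$ preserves the law of $(J,y_t)$ and negates the right side. Hence $\mathbb E[\rho_1(M)h(y_t)]=0$.

Since $y_t$ takes at most nine values, $s_t$ is a polynomial in $y_t$ of degree at most eight. So $x_1-\rho_1(M)$ lies in both regression spaces, and $\rho_1(M)$ is orthogonal to both. This proves part 1.

**Part 2.** Suppose that $(M,N)$ satisfies $\Phi$. Whenever $J=J'>0$, some drawn sign has coefficient zero in the residuals, so the constraint does not affect their joint law. Without the constraint they are independent.

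Suppose instead that clause $j$ is violated. Since $|\rho_1(M)-\Lambda J|\le2k+2<\Lambda/2$, the first residual determines $J$. Likewise, the second determines $J'$. When $J=j$, every unprimed sign has coefficient $\pm1$, and when $J'=j$, so does every primed sign.

Let $\zeta$ be the largest value of $\rho_1(M)$ with $J=j$, and let $\zeta'$ be the largest value of $\rho_2(N)$ with $J'=j$. The event $\rho_1(M)=\zeta$ fixes the product of the unprimed signs. The events $\rho_2(N)=\zeta'$ and $\rho_2(N)=\zeta'-2$ fix the product of the primed signs, to opposite values. All three events have positive probability, but the constraint makes the first disjoint from one of the other two. The residuals are therefore dependent. ∎

### B.8 Proof of Theorem 3

Given a $k$-CNF formula on $\nu$ variables, put $m=\lceil\nu/2\rceil+2$ and $p=m+2$. Name its variables among the $\theta_t,\theta'_t$ with $t\ge3$. Add the unit clauses $\theta_1$, $\neg\theta'_1$, $\neg\theta_2$ and $\theta'_2$, and call the result $\Phi$. This preserves satisfiability, and every satisfying $(M,N)$ now gives a crossing query.

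Let $P_\Phi$ be the law of a uniformly random row of $T_\Phi$ plus independent centered Gaussian noise. The noise has standard deviation $1/p$ on $x_1,x_2$ and $6^{-p}$ on each $y_t$. We construct a regular LS-exact model $\mathcal M_\Phi$ such that:

- its observed law is within $O(5^{-p})$ of $P_\Phi$ in total variation;
- $(x_1,x_2)$ is a visible non-edge if $\Phi$ is satisfiable, and is invisible otherwise.

Let $\mathcal F_k$ consist of these models. In both constructions, the observed variables start with the Gaussian noises just specified. A function on a finite set of reals extends to a polynomial of any sufficiently large degree. So we may define mechanisms on finite sets and still satisfy (R1).

**Unsatisfiable formulas.** Use the null graph. Let $u$ be a uniform row index, and let each mechanism return the corresponding entry of row $u$. The observed law is exactly $P_\Phi$. Add a small Gaussian variable to the noise of $u$ and apply Lemma 1. As in Section B.5, the observed law changes by an arbitrarily small amount. The resulting model is LS-exact by Section B.4.

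**Satisfiable formulas.** Fix a satisfying $(M,N)$, and write $\rho_1,\rho_2$ for its residuals, viewed as functions of the row index. Let $u_3,u_4$ be independent and uniform on $\{1,\dots,R\}$. Let $u_5$ be their hidden child, which on these values satisfies

$$u_5=R!\,u_3+R!\,R\,u_4+n_{u_5},\qquad n_{u_5}\text{ uniform on }\{0,\dots,R!-1\}.$$

Then $u_5$ determines $(u_3,u_4,n_{u_5})$. Use $n_{u_5}$ to select uniformly among the rows whose residual pair is $(\rho_1(u_3),\rho_2(u_4))$. By the independence in Lemma 4, such rows exist, and the selected row is uniform on $T_\Phi$. Let $H_t(u_5)$ be its $y_t$ entry.

Fix polynomials $\phi$ and $\psi$, of degrees 9 and 10, with $\phi(3s+s')=s$ and $\psi(3s+s')=s'$ for $s,s'\in\{-1,0,1\}$. Set

$$y_t=H_t(u_5)+n_{y_t},$$
$$x_1=\sum_{w\in M}\phi(w)+\rho_1(u_3)+n_1,\qquad x_2=\sum_{w\in N}\psi(w)+\rho_2(u_4)+n_2.$$

This is a base model for $(1,M;2,N)$. It satisfies Eq. (3) by part 1 of Lemma 4, because the Gaussian noises are independent of the selected row.

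Condition on the selected row and on the noises $n_{y_t}$. The resulting law differs from that under $P_\Phi$ only by shifts in the means of $x_1$ and $x_2$. These shifts have expected size $O(p6^{-p})$, while $n_1,n_2$ have standard deviation $1/p$. The total variation distance is thus $O(p^26^{-p})=O(5^{-p})$. Lemma 3 now gives $\mathcal M_\Phi$, with five hidden variables.

**Part 1.** Draw $pR^2$ samples and round each coordinate to the nearest integer. Up to total variation $o(1)$, the results are independent uniform rows of $T_\Phi$. By Hoeffding's inequality, all empirical frequencies differ from the true ones by less than $1/(2R)$, except with probability $2Re^{-p/2}+o(1)$. Rounding them to multiples of $1/R$ therefore recovers the law of the table exactly. The procedure need not know $\ell$: it can try all $\ell\le(4m+1)^k$ by increasing the sample size polynomially and rounding each frequency to the nearest fraction whose denominator is at most the largest possible $R$.

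On this law, each regression and each independence check is a rational computation of polynomial size. By Lemma 4, the three tests that `checkVisible` makes for $M,N\subseteq Y$ all succeed if $(M,N)$ satisfies $\Phi$, and all fail otherwise. The search therefore returns the correct label in time $4^p\,\mathrm{poly}(p)$.

**Part 2.** Compute $T_\Phi$. A sample from $P_\Phi$ can be generated to the required precision in polynomial time, with total variation error at most $5^{-p}$. This requires neither $\mathcal M_\Phi$ nor a satisfying assignment.

Run the algorithm on such samples for $t(p)$ steps. It reads $O(4^p)$ samples, so its output distribution differs from that under $\mathcal M_\Phi$ by $O((4/5)^p)$. It thus decides whether $\Phi$ is satisfiable with probability $2/3-o(1)$, and a majority vote over a constant number of runs gives bounded error.

If $t(p)=O(c^p)$ with $c<4$, the total time is $(\sqrt c)^{\nu}\,\mathrm{poly}(\nu)$. Having such an algorithm for every $k$ would contradict the randomized Strong Exponential Time Hypothesis. ∎
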